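# Gaussian process regression with varying residual density: oracle efficiency under bounded scale mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Gaussian process (GP) regression when the residual density changes with the predictors and is given a probit stick-breaking mixture prior. Suppose that the prior and the truth are scale mixtures of normals with precisions in a compact subset of $(0,\infty)$. We prove that the posterior of the regression function then agrees, to first order, with the posterior obtained when every residual density is known. Both are approximated by a conjugate GP posterior that weights each observation by the Fisher information of its own residual density. That density need only be measurable in the predictors. Hyperparameters are nonrandom, and the risk of the conjugate posterior must tend to zero without concentrating on a vanishing fraction of the design. This covers Matérn priors of every smoothness in every dimension, with a truth of matching Sobolev smoothness. For symmetrized location-scale mixtures the conclusion fails: in a correctly specified example with one predictor and a zero regression function, the posterior misses any prescribed rate of contraction.

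**Keywords** Adaptive estimation · Bernstein–von Mises theorem · Fisher information · Gaussian process · Heteroscedasticity · Probit stick-breaking process

## 1 Introduction

Consider a response $y$ related to predictors $x$ through

$$y=\eta(x)+\epsilon,\qquad \epsilon\mid x\sim f_x, \tag{1}$$

where the regression function $\eta$ and the symmetric residual densities $f_x$ are all unknown. The reason to model $f_x$ flexibly is to give each observation the right weight in estimating $\eta$. Yet $\{f_x\}$ is a conditional density, and may be far harder to estimate than $\eta$. We ask whether the posterior finds the right weights, and what it pays for having to learn them.

Pati and Dunson (2014) combined a GP prior on $\eta$ with two predictor-dependent residual priors built from the probit stick-breaking (PSB) process of Chung and Dunson (2009). One is a scale mixture of normals and the other a symmetrized location-scale mixture. Their simulations indicated locally adaptive down-weighting under both, with the second appearing more robust. They proved consistency when $f_x$ does not depend on $x$, and left the predictor-dependent case open.

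There is a substantial theory for finite-dimensional $\eta$. Stone (1975) and Bickel (1982) showed that an unknown symmetric error density costs nothing asymptotically, and Robinson (1987) showed that weighted least squares can adapt to an unknown variance function without smoothness conditions. On the Bayesian side, Pelenis (2014) proved consistency with predictor-dependent errors, and Norets (2015) proved a Bernstein–von Mises theorem for a normal likelihood with a nonparametric variance function. Closest to our work, Chae, Kim and Kleijn (2019) obtained efficiency for identically distributed errors under a normal mixture prior with compactly supported locations and scales. Chae, Lin and Dunson (2019) treated sparse linear models. Han et al. (2026) obtained near-optimal rates for a single mean by fitting a scale mixture to heteroscedastic data.

For infinite-dimensional $\eta$, Fisher information governs the problem when the error density is known (Grama and Nussbaum 2002), and kernel estimators can adapt to a common unknown density (Linton and Xiao 2007). Bayesian results mostly concern rates, under a correct likelihood (van der Vaart and van Zanten 2009) or a fixed working likelihood (Kleijn and van der Vaart 2006; Seizilles and Siebel 2026). Applied to (1), the general theory of Ghosal and van der Vaart (2007) gives a joint rate for $(\eta,f)$, which can be no faster than the rate for $f$.

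We determine the first-order form of the posterior of $\eta$ under the scale mixture prior, with precisions restricted to a compact range. It is a conjugate GP posterior with Fisher information weights. No rate of convergence for $f$ is needed, and the effective dimension of $\eta$ may grow at any rate slower than $n$. To our knowledge this is the first result that identifies the posterior of an infinite-dimensional regression function, including the constant in its risk, under a nonparametric prior on predictor-dependent residual densities. We also show that the location-scale prior can destroy the rate for $\eta$ altogether.

Section 2 describes the model. Section 3 gives the efficiency results, Sect. 4 gives the counterexample, and Sect. 5 discusses limitations. Proofs are in the Appendix.

## 2 Regression model and priors

### 2.1 Data structure

The pairs $(x_i,\epsilon_i)$, $i=1,\dots,n$, are i.i.d. Here $x_i\sim Q$ on $\mathcal X=[0,1]^p$, and $\epsilon_i$ has the jointly measurable conditional density $f_{0,x_i}$. We observe $x_i$ and $y_i=\eta_0(x_i)+\epsilon_i$. The function $\eta_0$ may depend on $n$, and may be random if it is independent of the pairs.

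We identify a function with its vector of values at the design points, and write $|\cdot|$ for the Euclidean norm. The Kullback–Leibler divergence is $\mathrm{KL}$, and $W_2$ is the quadratic Wasserstein distance. The score of a density $f$ is $\psi_f=-f'/f$.

### 2.2 Prior on the regression function

In Sect. 3, $\eta$ is a centered GP, independent of $f$. Its covariance kernel is nonrandom but may depend on $n$. Its covariance matrix at the design points is $\Sigma$, and its reproducing kernel Hilbert space is $\mathbb H$.

### 2.3 Priors for the residual densities

Let $\alpha_1,\alpha_2,\dots$ be i.i.d. centered GPs on $\mathcal X$ with a fixed squared exponential kernel, and set

$$\pi_h(x)=\Phi\{\alpha_h(x)\}\prod_{l<h}[1-\Phi\{\alpha_l(x)\}].$$

Write $\phi_\tau$ for the $\mathrm N(0,\tau^{-1})$ density and $\phi=\phi_1$. In both priors below, the atoms are i.i.d. and independent of the weights.

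*Prior S. Scale mixture.* Let $f_x=\sum_h\pi_h(x)\phi_{\tau_h}$, where the law of $\tau_h$ has support $[\tau_-,\tau_+]\subset(0,\infty)$. With a truncated gamma law, this is a truncation of prior P2a of Pati and Dunson (2014). The ratio $\tau_+/\tau_-$ is fixed but arbitrary.

*Prior LS. Symmetrized location-scale mixture.* Let

$$f_x=\sum_h\tfrac12\pi_h(x)\{\phi_{\tau_h}(\cdot-\mu_h)+\phi_{\tau_h}(\cdot+\mu_h)\},$$

where the support of $(\mu_h,\tau_h)$ contains $\mathbb R\times\{1\}$. This includes their prior P2b with fixed hyperparameters, with or without truncation of the precisions.

## 3 Efficiency properties

Throughout this section the residual prior is S, and $\Pi_n$ denotes the posterior of $(\eta(x_1),\dots,\eta(x_n))$. Let $\mathcal M$ be the set of all mixtures $\int\phi_\tau\,dG(\tau)$ with $G$ supported in $[\tau_-,\tau_+]$. We call the model *correctly specified* if $f_{0,x}\in\mathcal M$ for every $x$. The main theorem needs only the following weaker condition.

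**Assumption 1** Each $f_{0,x}$ is symmetric, positive and continuously differentiable. There are constants $0<c_1\le c_2$ with $c_1\le\psi_{f_{0,x}}(y)/y\le c_2$ for all $x$ and all $y\ne0$.

The set $\mathcal M$ is convex and compact in $L_1$, and $f\mapsto\int f_{0,x}\log f$ is continuous and strictly concave on it. Hence there is a unique maximizer $f_x^*$, which is measurable in $x$. Put

$$\psi_x=\psi_{f_x^*},\qquad J(x)=\int\psi_x'f_{0,x}=\int\psi_x\psi_{f_{0,x}}f_{0,x}.$$

Since $\psi_x(y)/y\in[\tau_-,\tau_+]$ and $\int y\,\psi_{f_{0,x}}f_{0,x}=1$, we have $J(x)\in[\tau_-,\tau_+]$. Under correct specification, $f_x^*=f_{0,x}$ and $J(x)$ is the Fisher information of $f_{0,x}$ for location.

Let $\mathbf J=\operatorname{diag}\{J(x_i)\}$, and for $r\in\mathbb R^n$ let $\psi(r)=(\psi_{x_i}(r_i))_{i\le n}$. Define

$$V=(\mathbf I+\Sigma\mathbf J)^{-1}\Sigma,\qquad b=-(\mathbf I+\Sigma\mathbf J)^{-1}\eta_0,$$

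$$\tilde\eta=\eta_0+b+V\psi(\epsilon),\qquad \Gamma_n=\mathrm N(\tilde\eta,V). \tag{2}$$

Thus $\Gamma_n$ is the conjugate GP posterior for the pseudo-observations $\eta_0(x_i)+\psi_{x_i}(\epsilon_i)/J(x_i)$, treated as normal with variances $1/J(x_i)$. Its local and total risks are measured by

$$v_i=V_{ii}+b_i^2,\qquad \rho_n=\mathsf E v_1,\qquad K_n=n\rho_n .$$

**Assumption 2** We have $0<\rho_n\to0$, and the sequence $v_1/\rho_n$ is uniformly integrable.

The first part says that the conjugate posterior is consistent. The second says that its risk is not carried by a vanishing fraction of the design points.

**Theorem 1** *Under prior S and Assumptions 1 and 2,*

$$\mathsf E\,\mathrm{KL}(\Pi_n,\Gamma_n)=o(K_n)\qquad\text{and}\qquad \mathsf E\,W_2^2(\Pi_n,\Gamma_n)=o(K_n).$$

A draw from $\Gamma_n$ has mean squared distance of order $K_n$ from $\eta_0$. The approximation error is therefore negligible on the scale of the estimation error.

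**Corollary 1** *Suppose that the model is correctly specified and Assumption 2 holds. Let $\hat\eta$ be the mean of $\Pi_n$, and let $\Pi_n^{\rm or}$ be the posterior under the same GP prior when all the densities $f_{0,x}$ are known. Then:*

1. $\mathsf E\,W_2^2(\Pi_n,\Pi_n^{\rm or})=o(K_n)$.
2. $\mathsf E|\hat\eta-\eta_0|^2=\mathsf E\{|b|^2+\operatorname{tr}(V\mathbf JV)\}+o(K_n)$.
3. *If $\eta_0$ is drawn from the GP prior, then*
$$\mathsf E|\hat\eta-\eta_0|^2\sim\mathsf E\operatorname{tr}V\sim\inf_{\check\eta}\mathsf E|\check\eta-\eta_0|^2,$$
*where the infimum is over all estimators, including those that use $\{f_{0,x}\}$.*

*Remark 1* Under correct specification, $J(x)\ge1/\operatorname{var}(\epsilon\mid x)$, with equality only when $f_{0,x}$ is normal. The posterior thus exploits the local shape of the residual density as well as its local variance.

We next verify Assumption 2 for three common priors.

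**Proposition 1** *Let Assumption 1 hold, and let $Q$ have a density bounded above and away from zero. Assumption 2 holds in each of the following cases.*

1. *The prior is Matérn with smoothness $s>0$, and $\eta_0\in H^s(\mathcal X)$ is fixed. Then $K_n\asymp n^{p/(2s+p)}$.*
2. *The kernel is a fixed squared exponential, and $\eta_0\in\mathbb H$ is fixed. Then $K_n\asymp(\log n/\log\log n)^p$.*
3. *The model is $\eta=z'\beta$ and $\eta_0=z'\beta_0$, where $z:\mathcal X\to\mathbb R^k$ is bounded, $\mathsf Ezz'$ is nonsingular, and $\beta$ has a fixed nonsingular normal prior. Then $K_n\asymp1$.*

*In all three cases the same conclusions hold when $\eta_0$ is drawn from the prior.*

**Corollary 2** *In case 1, the posterior of $\{\eta(x_1)-\tilde\eta_1\}/V_{11}^{1/2}$ converges to $\mathrm N(0,1)$ in $W_2$, in probability.*

*In case 3, let $\mathcal J=\mathsf E\{J(x_1)z(x_1)z(x_1)'\}$. The total variation distance between the posterior of $\sqrt n(\beta-\beta_0)$ and*

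$$\mathrm N\Big(\mathcal J^{-1}n^{-1/2}\sum_iz(x_i)\psi_{x_i}(\epsilon_i),\ \mathcal J^{-1}\Big)$$

*tends to zero in probability.*

Under correct specification, the second statement is an efficient Bernstein–von Mises theorem that requires no smoothness of $x\mapsto f_{0,x}$.

## 4 Failure of location-scale mixtures

Now let $p=1$ and let $Q$ be uniform. Give $\eta$ one of two priors:

* the Ornstein–Uhlenbeck prior, which is Matérn with $s=1/2$;
* the GP with kernel $e^{-\kappa(x-x')^2}$, where $\sqrt\kappa$ has a density of at least $\exp(-Ct\log^Ct)$ at all large $t$, for some $C$.

The second includes the prior in the consistency theorem of Pati and Dunson (2014).

**Theorem 2** *Let the residual prior be LS, independent of either prior above. There is an absolute constant $A$ with the following property. For every positive sequence $t_n\to0$ there is a function $a:[0,1]\to[0,A]$, continuous on $(0,1]$, such that if*

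$$\eta_0=0,\qquad f_{0,x}=\tfrac12\phi\{\cdot-a(x)\}+\tfrac12\phi\{\cdot+a(x)\},$$

*then*

$$\liminf_{n\to\infty}\mathsf E\,\Pi\Big(n^{-1}\sum_i\eta(x_i)^2\le t_n\ \Big|\ \text{data}\Big)=0 .$$

*Remark 2* Each $f_{0,x}$ is a single kernel of prior LS, and the errors have bounded variance. On the same data, Ornstein–Uhlenbeck regression with a plain $\mathrm N(0,1)$ likelihood has average squared error $O(n^{-1/2})$.

The cause of the failure is that $a$ may oscillate too fast for the weights to follow. The posterior then gains by moving $\eta$ toward one of the two modes. Related effects were found by Diaconis and Freedman (1986) for symmetrized Dirichlet priors and by Fan et al. (2016) for minimum error entropy regression.

## 5 Discussion

Under the conditions of Corollary 1, learning the residual densities costs nothing to first order, however slowly they are learned. Symmetry prevents errors in the estimated weights from biasing the score. Unimodality, with the bounds on the precisions, keeps the likelihood pulling toward $\eta_0$ where the weights are still wrong. Theorem 2 shows that symmetry alone is not enough.

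The bounds on the precisions allow contaminated normal errors with any fixed variance ratio, but exclude Student errors and the untruncated gamma base measure. Theorem 1 does not treat hyperpriors. When $K_n\to\infty$, it describes quadratic risk and the posterior at a typical design point, and does not give simultaneous bands or limits for $\sqrt n$-estimable functionals. We leave these extensions open.

## Appendix: proofs of main results

### A.1 Notation and standard facts

Enlarge $[c_1,c_2]$ so that it contains $[\tau_-,\tau_+]$. The letters $c,C$ denote positive constants that do not depend on $n$ or on the design. Assumption 1 gives

$$ce^{-c_2y^2/2}\le f_{0,x}(y)\le Ce^{-c_1y^2/2},\qquad \mathsf E\{\cosh(t\epsilon_i)\mid x_i\}\le e^{Ct^2}. \tag{3}$$

Let $\mathcal Z=(x_1,\dots,x_n,\eta_0)$, and let $p_0$ be the density of $\epsilon$ given $\mathcal Z$. Write $|u|_J^2=u'\mathbf Ju$. For a random vector, put $\|u\|^2=\mathsf E|u|^2$ and $\|u\|_J^2=\mathsf E|u|_J^2$.

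Let $\mathcal I(U)$ be the conditional mutual information of $U$ and $\epsilon$ given $\mathcal Z$. For any law $P$ depending only on $\mathcal Z$,

$$\mathcal I(U)=\mathsf E\,\mathrm{KL}\{\mathcal L(\epsilon\mid U,\mathcal Z),p_0\}\le\mathsf E\,\mathrm{KL}\{\mathcal L(U\mid\epsilon,\mathcal Z),P\}.$$

We use three known inequalities. In them, and below, $\xi$ is an independent standard normal vector.

* **(F1)** The entropy inequality: $\int G\,dP\le\mathrm{KL}(P,P')+\log\int e^G\,dP'$.
* **(F2)** The laws $P$ and $\mathrm N(\mu,V)$ can be coupled with difference $V^{1/2}\zeta$, where $\mathsf E|\zeta|^2\le2\,\mathrm{KL}\{P,\mathrm N(\mu,V)\}$ (Talagrand 1996). Our $V$ satisfies $V\preceq\mathbf J^{-1}$, so $|V^{1/2}\zeta|_J\le|\zeta|$.
* **(F3)** If $d\sim P$, the divergence of the law of $d+\sigma V^{1/2}\xi$ from $\mathrm N\{\mu,(1+\sigma^2)V\}$ is at most $\mathrm{KL}\{P,\mathrm N(\mu,V)\}/(1+\sigma^2)$. This is entropy decay for the Ornstein–Uhlenbeck semigroup (Bakry et al. 2014, Chap. 5).

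Integrate out the residual prior S, and set

$$m(r)=\int\prod_if_{x_i}(r_i)\,\Pi(df),\qquad g=-\nabla\log m,\qquad \ell(d)=\log\frac{m(\epsilon-d)}{m(\epsilon)}.$$

Then $\ell$ is the log likelihood of $d=\eta-\eta_0$, and $\nabla\ell(d)=g(\epsilon-d)$. The coordinate $g_i(r)$ is the posterior mean of $\psi_{f_{x_i}}(r_i)$ given residuals $r$. In particular, $g_i(r)/r_i\in[\tau_-,\tau_+]$.

Call a map $\chi:\mathbb R^n\to\mathbb R^n$, possibly depending on $\mathcal Z$, *odd* if

$$\chi_i(r)=\operatorname{sgn}(r_i)\chi_i(|r_1|,\dots,|r_n|)\qquad\text{and}\qquad|\chi_i(r)|\le c_2|r_i|.$$

The maps $g$, $\psi$ and $g-\psi$ are odd.

The use of odd scores goes back to Stone (1975) and Bickel (1982). We combine it with the mutual information method of Russo and Zou (2016), localized as in Catoni (2007) and applied at two resolutions in the spirit of Asadi et al. (2018). Only the information in $\eta$ will be counted, and not that in $f$.

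### A.2 Bounds that do not use consistency of the residual model

Lemmas 1 and 2 hold both conditionally on $\mathcal Z$ and unconditionally.

**Lemma 1** *Let $u,w$ be square-integrable functions of $(U,\mathcal Z)$, let $\mathcal I=\mathcal I(U)$, and let $\chi$ be odd. Then*

$$\mathsf E\,\mathrm{KL}\{\mathcal L(\epsilon-u\mid U,\mathcal Z),p_0\}\le2\mathcal I+C\|u\|^2, \tag{4}$$

$$|\mathsf E\langle w,\chi(\epsilon-u)\rangle|\le C\|w\|(\sqrt{\mathcal I}+\|u\|), \tag{5}$$

$$|\mathsf E\ell(u)-\mathsf E\ell(w)|\le C\|u-w\|(\sqrt{\mathcal I}+\|u\|+\|w\|). \tag{6}$$

*Proof* For fixed $u_i$, let $L=\log\{f_{0,x_i}(\epsilon_i)/f_{0,x_i}(\epsilon_i-u_i)\}$. Then $|L|\le c_2|u_i|(|\epsilon_i|+|u_i|)$ and $\mathsf Ee^{-L}=1$. By (3),

$$\mathsf Ee^L=2\mathsf E\cosh L-1\le(\mathsf E\cosh L)^2\le e^{Cu_i^2}.$$

The left side of (4) equals $\mathcal I+\mathsf E\log\{p_0(\epsilon)/p_0(\epsilon-u)\}$. By (F1), the second term is at most $\mathcal I+C\|u\|^2$.

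Under $p_0$ the signs of the coordinates are i.i.d. uniform and independent of their absolute values. So for fixed $w$ and real $\lambda$,

$$\mathsf Ee^{\lambda\langle w,\chi(\epsilon)\rangle}\le\prod_i\mathsf E\cosh(\lambda c_2w_i\epsilon_i)\le e^{C\lambda^2|w|^2}.$$

Apply (F1) with (4) and optimize over $\lambda$ to obtain (5). Integrating (5) with $\chi=g$ along the segment from $w$ to $u$ gives (6). □

**Lemma 2** *Every square-integrable random vector $d$ satisfies $\mathsf E\ell(d)\le C\mathcal I(d)-c\|d\|^2$.*

*Proof* First fix $d$ and $t\in(0,1]$. Put $r=\epsilon-td$, $a_i=|r_i|$, $u_i=t|d_i|$ and $s_i=\operatorname{sgn}(d_ir_i)$. Indices with $d_i=0$ contribute nothing below. Given $a$, the $s_i$ are independent, with probabilities proportional to $e^{-\theta_is_i}$, where

$$\theta_i=\tfrac12\log\frac{f_{0,x_i}(a_i-u_i)}{f_{0,x_i}(a_i+u_i)}\in[c_1a_iu_i,\ c_2a_iu_i].$$

Let $\lambda=c_1/c_2$. Then $\lambda t\,d_ig_i(r)=s_i\omega_i$, where $\omega_i=\lambda u_ig_i(a)\in[\lambda^2\theta_i,\theta_i]$. Convexity of $\log\cosh$ gives

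$$\mathsf E(e^{s_i\omega_i}\mid a)=\frac{\cosh(\theta_i-\omega_i)}{\cosh\theta_i}\le(\operatorname{sech}\theta_i)^{\lambda^2}.$$

The right side depends on $a_i$ alone.

Moreover, $\mathsf E\operatorname{sech}\theta_i\le e^{-cu_i^2}$. For large $u_i$ this follows from the bound $\mathsf P(|\epsilon_i|>u_i/2)+2e^{-c_1u_i^2/2}$. For bounded $u_i$ it follows from $\mathsf P(a_i\ge c)\ge1/2$, which holds because the density is bounded.

By independence and Jensen's inequality,

$$\mathsf E\exp\{\lambda t\langle d,g(\epsilon-td)\rangle\}\le e^{-ct^2|d|^2}.$$

For random $d$, (F1) now gives

$$\mathsf E\langle d,g(\epsilon-td)\rangle\le\mathcal I(d)/(\lambda t)-ct\|d\|^2.$$

Integrate over $t\in[t_0,1]$. By (6), $\mathsf E\ell(t_0d)\le Ct_0\|d\|\{\mathcal I(d)^{1/2}+t_0\|d\|\}$. Taking $t_0$ to be a small constant proves the lemma. □

From now on regard $\Pi_n$ and $\Gamma_n$ as laws of $\eta-\eta_0$. Let $\Gamma^0=\mathrm N(b,V)$, which is the prior reweighted by $e^{-|d|_J^2/2}$.

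**Lemma 3** *Given $(\epsilon,\mathcal Z)$, draw $d$ from $P$, where $P$ is $\Pi_n$ or $\Gamma_n$. Then*

$$\mathcal I(d)\le\mathsf E\,\mathrm{KL}(P,\Gamma^0)\le CK_n,\qquad\|d\|^2\le CK_n.$$

*Proof* Condition on $\mathcal Z$, and put $K=\sum_iv_i$ and $D=\mathsf E\,\mathrm{KL}(P,\Gamma^0)$. By (F2),

$$\|d\|_J\le\sqrt{2D}+C\sqrt K. \tag{7}$$

It therefore suffices to prove $D\le CK$. For $P=\Gamma_n$ we have $D=\frac12\mathsf E\,\psi(\epsilon)'V\psi(\epsilon)\le CK$.

Let $P=\Pi_n$. Its density with respect to $\Gamma^0$ is proportional to $\exp\{\ell(d)+|d|_J^2/2\}$. Apply Jensen's inequality to the normalizing constant, and (6) to an independent draw from $\Gamma^0$. This gives

$$D\le\mathsf E\ell(d)+\tfrac12\|d\|_J^2+CK. \tag{8}$$

The right side is finite. Indeed $\ell\le C|\epsilon|^2$, and $\Pi_n$ is a mixture of conjugate posteriors with precisions in $[\tau_-,\tau_+]$.

Fix $\gamma\in(0,1)$. Let $E$ be the projection onto the eigenvectors of $V$ with eigenvalue above $\gamma$. Its rank $N$ is at most $K/\gamma$. Put $\tilde d=E(d+\xi)$. The Gaussian channel capacity bound gives

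$$\mathcal I(\tilde d)\le\tfrac N2\log(1+\|d\|^2/N)\le\sqrt N\,\|d\|,$$

with $\mathcal I(\tilde d)=0$ if $N=0$. By (F2),

$$\|d-\tilde d\|^2\le N+2K+4\gamma D.$$

Apply Lemma 2 to $\tilde d$, and apply (6) to the pair $(d,\tilde d)$, whose information is at most $D$. Since $\|d\|^2\le C(D+K)$, we obtain

$$\mathsf E\ell(d)\le-c\|d\|_J^2+C\sqrt\gamma\,D+C_\gamma K,$$

where $c<1/2$ and $C$ do not depend on $\gamma$. Substituting in (8) and using (7) gives $D\le(1-c+C\sqrt\gamma)D+C_\gamma K$. Choose $\gamma$ small, and then average over $\mathcal Z$. □

### A.3 Consistency of the fitted score

**Lemma 4** *For every $\gamma\in(0,1)$ the PSB weights have the following properties.*

1. *If $w_1,\dots,w_H$ are positive continuous functions with sum one, then $\Pi\{\pi_h\ge(1-\gamma)w_h\text{ for all }h\le H\}>0$.*
2. *As $H\to\infty$, $H^{-1}\log\Pi\{\sup_x\sum_{h>H}\pi_h(x)>\gamma\}\to-\infty$.*
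3. *The path space of $\alpha_1$ has a countable partition $\{B_j\}$ with $\sum_j\Pi(B_j)^{1/2}<\infty$, such that $\log\Phi(\alpha_1)$ varies by at most $\gamma$ in supremum norm on each $B_j$.*

*Proof* The weights $(1-\gamma/2)w_h$ arise from continuous stick lengths with values in $(0,1)$. The squared exponential GP has full support in $C(\mathcal X)$, which proves part 1.

The tail weight is at most $\exp(-\sum_{h\le H}U_h)$, where the $U_h=\min_x\Phi\{\alpha_h(x)\}$ are i.i.d. and positive. The probability in part 2 is thus at most $\gamma^{-\lambda}(\mathsf Ee^{-\lambda U_1})^H$, and $\lambda$ may be taken arbitrarily large.

By Fernique's theorem, the shell $j-1\le\|\alpha_1\|_{C^{p+1}}<j$ has probability at most $Ce^{-cj^2}$. The function $\log\Phi$ is $(j+1)$-Lipschitz on $[-j,j]$. By the entropy bound for Hölder balls, the shell splits into at most $\exp\{C(j^2/\gamma)^{p/(p+1)}\}$ suitable cells. Summing over $j$ proves part 3. □

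**Lemma 5** *If the law of $(x_1,\dots,x_n,r)$ has divergence $o(n)$ from that of $(x_1,\dots,x_n,\epsilon)$, then $\|g(r)-\psi(r)\|^2=o(n)$.*

*Proof* Call a sequence of events *rare* if its probabilities decay exponentially in $n$. Define

$$\Lambda(B)=\int_B\prod_i\frac{f_{x_i}(\epsilon_i)}{f_{x_i}^*(\epsilon_i)}\,\Pi(df),\qquad D_n(f)=\frac1n\sum_i\|f_{x_i}-f_{x_i}^*\|_1,$$

and let $D(f)=\int\|f_x-f_x^*\|_1\,dQ(x)$.

*Step 1: the denominator.* On $\mathcal M$ we have $|\log f(y)|\le C(1+y^2)$, and $L_1$ convergence implies pointwise convergence. Approximate $x\mapsto f_x^*$ by a simple function, its values by finite mixtures, and the indicators by a positive continuous partition of unity. By dominated convergence, this yields a finite mixture $f^\circ$ with $\mathsf E\log(f^*_{x_1}/f^\circ_{x_1})(\epsilon_1)$ as small as desired.

By Lemma 4, for each $\gamma>0$ the prior charges the set on which $\log f_x(y)\ge\log f_x^\circ(y)-\gamma(1+y^2)$ for all $x,y$. Chernoff's bound then shows that, for every $\gamma>0$, it is rare for the total mass of $\Lambda$ to be below $e^{-\gamma n}$.

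*Step 2: the numerator.* Optimality of $f_x^*$ in the convex set $\mathcal M$ gives

$$\int(f/f_x^*)f_{0,x}\le1\qquad(f\in\mathcal M). \tag{9}$$

Fix $\delta\in(0,1)$. By (9), Fubini's theorem and Hoeffding's inequality, $\mathsf E\Lambda(D_n>2\delta,\ D\le\delta)\le e^{-n\delta^2/2}$.

Inequality (9) also gives

$$\mathsf E\sqrt{f/f^*}\le1-\tfrac12\mathsf E\big(\sqrt{f/f^*}-1\big)^2,$$

where the ratio is evaluated at $(x_1,\epsilon_1)$. The family $\mathcal M$ is tight, and $f_{0,x}/f_x^*$ is uniformly bounded below on compact sets. Hence $\mathsf E\sqrt{f/f^*}\le1-c_\delta$ whenever $D(f)\ge\delta/2$.

Take $\gamma=\delta/10$ and $H=\lceil\theta n\rceil$. Discard the set on which the tail weight beyond $H$ exceeds $\gamma$ somewhere. For every $\theta>0$ its expected $\Lambda$-mass is exponentially small, by (9) and Lemma 4.

Partition the remainder according to the cells $B_j$ containing $\alpha_1,\dots,\alpha_H$, and according to the positions of $\phi_{\tau_1},\dots,\phi_{\tau_H}$ in a finite partition of $L_1$-diameter $\gamma$. The square roots of the prior masses of the resulting cells sum to at most $C_\gamma^H$.

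Two members of one cell satisfy $\sup_x\|f_x-\bar f_x\|_1\le5\gamma$. To see this, run their stick-breaking allocations with common uniform variables. If either stops by stick $H$, the other stops at the same stick with conditional probability at least $1-\gamma$.

If a cell meets $\{D>\delta\}$, every mixture of its members therefore has $D\ge\delta/2$. Conditioning on the observations one at a time, as in Walker (2004), gives

$$\mathsf E\Lambda(\text{cell})^{1/2}\le\Pi(\text{cell})^{1/2}(1-c_\delta)^n.$$

For small $\theta$ the sum over these cells is exponentially small. Together with Step 1, this shows that it is rare for the posterior mean of $D_n$, given residuals $\epsilon$, to exceed $3\delta$.

*Step 3: the scores.* By compactness of $\mathcal M$, for all $\delta,L>0$ and $f,\bar f\in\mathcal M$,

$$\{\psi_f(y)-\psi_{\bar f}(y)\}^2\le\delta+C_{\delta,L}\|f-\bar f\|_1+c_2^2y^2\,1\{|y|>L\}.$$

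Put $S=|g(\epsilon)-\psi(\epsilon)|^2$. By Jensen's inequality, Step 2 and Chernoff's bound, $\{S>\delta n\}$ is rare for every $\delta>0$.

Also $S\le C|\epsilon|^2$. The Cauchy–Schwarz inequality then gives $\mathsf Ee^{\lambda S}\le e^{\lambda\delta n}+1$ for some $\lambda=\lambda(\delta)>0$ and all large $n$. Apply (F1) and let $\delta\downarrow0$. □

### A.4 Proof of Theorem 1

The density of $\Pi_n$ with respect to $\Gamma_n$ is proportional to $e^R$, where

$$R(d)=\ell(d)-\langle d,\psi(\epsilon)\rangle+\tfrac12|d|_J^2.$$

Let $T$ denote soft thresholding at level $M\sqrt{\rho_n}$, so that

$$(Td)_i=\operatorname{sgn}(d_i)\,(|d_i|-M\sqrt{\rho_n})_+ .$$

Write $o_M$ for any quantity satisfying $\lim_{M\to\infty}\limsup_n|o_M|/K_n=0$. Consistency of the score controls the bounded part $d-Td$. The part $Td$ may lie where the fitted score is wrong, and we control it by showing that it is close to a vector carrying little information.

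**Lemma 6** *For $d$ as in Lemma 3 and fixed $M$, $\mathsf ER(d)-\mathsf ER(Td)=o(K_n)$.*

*Proof* Put $w=d-Td$, and for $t\in[0,1]$ let $u=Td+tw$ and $r=\epsilon-u$. With $\chi=g-\psi$, the derivative of $R(u)$ in $t$ is

$$\langle w,\chi(r)\rangle+\sum_iw_iY_i,\qquad Y_i=\psi_{x_i}(\epsilon_i-u_i)-\psi_{x_i}(\epsilon_i)+J(x_i)u_i.$$

By (4) and Lemma 3, the law of $r$ given $(d,\mathcal Z)$ has mean divergence at most $CK_n=o(n)$ from $p_0$. For fixed $w$, averaging over signs gives

$$\mathsf E\exp\Big\{\lambda\langle w,\chi(\epsilon)\rangle-\tfrac12\lambda^2\sum_iw_i^2\chi_i(\epsilon)^2\Big\}\le1.$$

Hence (F1) and Lemma 5 give, uniformly in $t$,

$$|\mathsf E\langle w,\chi(r)\rangle|\le C\sqrt{K_n}\,M\sqrt{\rho_n}\,\|\chi(r)\|=o(K_n).$$

For the second term, fix $u_i$. Scores of members of $\mathcal M$ satisfy $|\psi_f'(y)|\le C(1+y^2)$ and $|\psi_f''(y)|\le C(1+|y|^3)$. If $|u_i|\le1$, then $|Y_i|\le C|u_i|(1+\epsilon_i^2)$ and $|\mathsf E(Y_i\mid x_i)|\le Cu_i^2$. If $|u_i|>1$, then $|Y_i|\le C(|\epsilon_i|+|u_i|)$.

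In both cases (3) gives $\log\mathsf E(e^{\lambda Y_i}\mid x_i)\le Cu_i^2$ for $|\lambda|\le c$. Apply (F1) with multipliers $\pm cw_i/(M\sqrt{\rho_n})$ to obtain

$$\Big|\mathsf E\sum_iw_iY_i\Big|\le CM\sqrt{\rho_n}\,\{\mathcal I(d)+\|d\|^2\}=o(K_n).$$

Integration over $t$ completes the proof. □

**Lemma 7** *For $d$ as in Lemma 3, there is $c\in(0,1/2)$ such that $\mathsf ER(Td)\le(\frac12-c)\|Td\|_J^2+o_M$.*

*Proof* Fix $\sigma\ge1$, and put $w=\sigma V^{1/2}\xi$ and $z=T(d+w)$. By (F3), Lemma 3 and data processing, $\mathcal I(z)\le CK_n/\sigma^2$. Also

$$|z_i-(Td)_i|\le|w_i|\big(1\{|d_i|>M\sqrt{\rho_n}/2\}+1\{|w_i|>M\sqrt{\rho_n}/2\}\big).$$

Let $P_i=\mathsf P(|d_i|>M\sqrt{\rho_n}/2\mid\mathcal Z)$. Lemma 3 gives $n^{-1}\sum_i\mathsf EP_i\le C/M^2$. Since $w$ and $d$ are independent given $\mathcal Z$,

$$\|z-Td\|^2\le C_\sigma\sum_i\mathsf E\Big[v_iP_i+v_i\min\Big\{1,\frac{v_i}{M^2\rho_n}\Big\}\Big]=o_M,$$

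where the last step uses uniform integrability.

The pair $(d,z)$ has information at most $CK_n$. By (5) and (6), replacing $Td$ by $z$ therefore changes $\mathsf E\ell(Td)$ and $\mathsf E\langle Td,\psi(\epsilon)\rangle$ by $o_M$. Applying Lemma 2 and (5) to $z$ alone gives

$$\mathsf E\ell(z)-\mathsf E\langle z,\psi(\epsilon)\rangle\le-c\|z\|_J^2+CK_n/\sigma.$$

Thus the asserted bound holds with the additional term $CK_n/\sigma$, and $\sigma$ is arbitrary. □

*Proof of Theorem 1* Draw $d$ from $\Pi_n$ and $d'$ from $\Gamma_n$, and let $D=\mathsf E\,\mathrm{KL}(\Pi_n,\Gamma_n)$. Jensen's inequality gives

$$D\le\mathsf ER(d)-\mathsf ER(d').$$

By Lemmas 1 and 3, the right side is $O(K_n)$.

Since $d'=b+V\psi(\epsilon)+V^{1/2}\xi$ and $V^2\preceq CV$, we have $\mathsf E\{(d_i')^4\mid\mathcal Z\}\le Cv_i^2$. Uniform integrability gives $\|Td'\|^2=o_M$. Then $\mathsf ER(Td')=o_M$ by Lemma 1. Lemmas 6 and 7 now yield

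$$D\le(\tfrac12-c)\|Td\|_J^2+o_M.$$

The map $T$ is a contraction for $|\cdot|_J$, so (F2) gives $\|Td\|_J\le\sqrt{2D}+\|Td'\|_J$. Therefore $D\le(1-2c)D+o_M$.

As $D$ does not depend on $M$, it follows that $D=o(K_n)$. The Wasserstein bound follows from (F2). □

### A.5 Proofs of the consequences

*Proof of Corollary 1* The proof of Theorem 1 applies to $\Pi_n^{\rm or}$ with $m=p_0$. In that case $g=\psi$, and Lemma 5 is trivial. The triangle inequality gives part 1.

The distance between two means is at most the $W_2$ distance between the laws. Hence $\mathsf E|\hat\eta-\tilde\eta|^2=o(K_n)$. Part 2 follows from (2), because $\psi(\epsilon)$ has conditional mean zero and covariance $\mathbf J$.

If $\eta_0$ is drawn from the prior, then $b\sim\mathrm N(0,V-V\mathbf JV)$ given the design. The leading term in part 2 is then $\mathsf E\operatorname{tr}V\ge K_n/2$. The mean of $\Pi_n^{\rm or}$ has the same expansion, and it is the Bayes estimator when $\{f_{0,x}\}$ is known. □

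*Proof of Proposition 1* The entry $V_{11}$ is the posterior variance of $\eta(x_1)$ given observations $y_j^*\sim\mathrm N\{\eta(x_j),1/J(x_j)\}$.

For an upper bound, let $q$ be the design density and let $L$ be a bounded function depending on $x_1$. Compare with the predictor $(n-1)^{-1}\sum_{j\ge2}L(x_j)y_j^*/q(x_j)$. Jensen's inequality and the fourth moment bound for independent sums give

$$\mathsf E(V_{11}^2\mid x_1)\le C\big(B^4+n^{-2}\|L\|_2^4+n^{-3}\|L\|_\infty^2\|L\|_2^2\big), \tag{10}$$

where $B^2$ is the prior variance of $\int L\eta-\eta(x_1)$.

For a lower bound, use $V_{11}=\sup_{u\in\mathbb H}u(x_1)^2/(|u|_J^2+\|u\|_{\mathbb H}^2)$. For any $u\in\mathbb H$ depending on $x_1$, this gives

$$\mathsf E(V_{11}^{-1}\mid x_1)\le C+C\,\frac{n\|u\|_2^2+\|u\|_{\mathbb H}^2}{u(x_1)^2}. \tag{11}$$

*Case 1.* The spectral density is of order $(1+|\omega|^2)^{-s-p/2}$. Let $h_n=n^{-1/(2s+p)}$. Take $L$ to be a rescaled bounded kernel with integral one and vanishing moments of orders $1,\dots,\lfloor s\rfloor$, supported on a cube of side $h_n$ inside $\mathcal X$ with a corner at $x_1$. Then

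$$B^2\le C\int\min(1,|h_n\omega|)^{2\lfloor s\rfloor+2}(1+|\omega|^2)^{-s-p/2}\,d\omega\le Ch_n^{2s}.$$

So (10) gives $\mathsf EV_{11}^2\le Ch_n^{4s}$. A smooth bump of width $h_n$ in (11) gives $\mathsf EV_{11}^{-1}\le Ch_n^{-2s}$.

For the bias, $|b|_J^2\le\inf_u(|u-\eta_0|_J^2+\|u\|_{\mathbb H}^2)$. Extend $\eta_0$ to $H^s(\mathbb R^p)$, and obtain $u$ by truncating its Fourier transform $\mathcal F\eta_0$. Dominated convergence gives

$$\mathsf E|b|^2\le C\int|\mathcal F\eta_0|^2\min\{n,(1+|\omega|^2)^{s+p/2}\}\,d\omega=o(nh_n^{2s}).$$

These bounds prove the claim.

*Case 2.* Let $P_N$ be the reproducing kernel in $L_2(\mathcal X)$ of the polynomials of degree at most $N$ in each coordinate. The classical bounds for Legendre polynomials give

$$|P_N|\le CN^{2p},\qquad P_N(x,x)\le CN^pw(x),\qquad w(x)=\prod_{j=1}^p\{x^{(j)}(1-x^{(j)})\}^{-1/2}.$$

The Taylor remainder of the GP beyond degree $N$ has standard deviation at most $C^N/\sqrt{N!}$. This is below $1/n$ when $N$ is a large multiple of $\log n/\log\log n$. With $L=P_N(x_1,\cdot)$, (10) gives $\mathsf E(V_{11}^2\mid x_1)\le C\{N^pw(x_1)/n\}^2$. Since $w^{3/2}$ is integrable, $nV_{11}/N^p$ is uniformly integrable.

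Up to a constant factor, the functions $e^{-\kappa|x|^2}x^k\{(2\kappa)^{|k|}/k!\}^{1/2}$ form an orthonormal basis of $\mathbb H$. The coefficients of a polynomial of coordinate degree $N'$ are at most $C^{N'}$ times its $L_2$ norm. So when $N'$ is a small multiple of $\log n/\log\log n$, the function $u=e^{-\kappa|\cdot|^2}P_{N'}(x_1,\cdot)$ satisfies $\|u\|_{\mathbb H}^2\le nP_{N'}(x_1,x_1)$. By (11) and Jensen's inequality,

$$\mathsf EV_{11}\ge\frac cn\int P_{N'}(x,x)\,dx\ge cN^p/n.$$

Finally, $\eta_0\in\mathbb H$ implies $b_1^2\le V_{11}\|\eta_0\|_{\mathbb H}^2$.

*Case 3.* Here $V_{11}$ is bounded, and is at most $C/n$ outside an event of exponentially small probability. Also $\operatorname{tr}(V\mathbf J)\to k$ in probability, and again $b_1^2\le CV_{11}$.

In every case, if $\eta_0$ is drawn from the prior, then given the design $b_1$ is centered normal with variance at most $V_{11}$. The conclusions are therefore unchanged. □

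*Proof of Corollary 2* By exchangeability and Theorem 1, the expected squared $W_2$ distance between the first marginals of $\Pi_n$ and $\Gamma_n$ is $o(\rho_n)$. In case 1, $\rho_n/V_{11}$ is bounded in probability, which gives the first statement.

In case 3, $K_n$ is bounded, so Pinsker's inequality shows that $\Pi_n$ and $\Gamma_n$ merge in total variation. With probability tending to one, the design determines $\beta$ from $\eta$. The conjugate formula for the law of $\beta$ under $\Gamma_n$ and the law of large numbers finish the proof. □

### A.6 Proof of Theorem 2

We first show that $\eta$ can oscillate at frequency $n^{9/20}$ at negligible prior cost, while the weights cannot.

**Lemma 8** *Let $u_n$ be uniformly bounded functions with Lipschitz constants $O(n^{9/20})$. Under either prior of Sect. 4, $\Pi(\|\eta-u_n\|_\infty<\delta)\ge e^{-o(n)}$ for every $\delta>0$.*

*Proof* Shifting a centered ball by $u\in\mathbb H$ multiplies its Gaussian measure by at least $e^{-\|u\|_{\mathbb H}^2/2}$. For the Ornstein–Uhlenbeck prior, $\|u_n\|_{\mathbb H}^2=O(n^{9/10})$, which suffices.

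For the second prior, restrict $t=\sqrt\kappa$ to $[\sqrt n,2\sqrt n]$, an event of probability $e^{-o(n)}$. Given $t$, the process is white noise convolved with $t^{1/2}k(t\,\cdot)$, for a fixed Gaussian function $k$. Extend $u_n$ to a Lipschitz function supported in $[-1,2]$ and convolve it with $tk(t\,\cdot)/\int k$. The result is uniformly within $o(1)$ of $u_n$ and has squared $\mathbb H$-norm $O(t)$. A centered ball of fixed radius has probability at least $\exp(-Ct\log^2t)$ (van der Vaart and van Zanten 2009, Lemma 4.6). □

**Lemma 9** *For all $L,\gamma>0$, outside a set of prior probability at most $e^{-Ln}$ and for large $n$,*

$$\sup_x\sum_{h>n}\pi_h(x)\le\gamma,\qquad\sum_{h\le n}\int_0^1|\pi_h'|\le C_Ln^{5/12}\sqrt{\log n}.$$

*Proof* The first bound is Lemma 4. By Fernique's theorem and Chernoff's bound, we may also assume that $\sum_{h\le n}\|\alpha_h\|_{C^2}^2\le C_Ln$. With $S_h=\prod_{l<h}\{1-\Phi(\alpha_l)\}$, differentiation gives

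$$\sum_{h\le n}|\pi_h'|\le2\sum_{h\le n}S_h\,\phi(\alpha_h)|\alpha_h'|.$$

We have $\phi\le C\sqrt{\log n}\,\Phi+1/n$ and $\sum_hS_h\Phi(\alpha_h)\le1$. So the indices with $\|\alpha_h\|_{C^2}\le n^{5/12}$ contribute $O(n^{5/12}\sqrt{\log n})$.

There are $O(n^{1/6})$ other indices. For each of them, integration by parts gives $\int\phi(\alpha_h)(\alpha_h')^2\le3\|\alpha_h\|_{C^2}$. By the Cauchy–Schwarz inequality, each contributes $O(n^{1/4})$. □

*Proof of Theorem 2* Let $A$ be a large integer. Fix a closed interval $I$ of length $|I|>0$ and a continuous function $a_0:[0,1]\to[0,A]$ that vanishes on $I$.

Let $u_n$ vanish outside $I$. On $I$, let it be the triangular wave with $\lceil n^{9/20}\rceil$ periods, each rising linearly from $0$ to $A$ and falling back. We first take $a=a_0+u_n$ and show that the posterior probability of $B_n=\{\sum_i\eta(x_i)^2\le nt_n\}$ tends to zero.

Let $\Lambda$ be the prior weighted by $\prod_if_{x_i}\{\epsilon_i-\eta(x_i)\}/f_{0,x_i}(\epsilon_i)$. Below, $C_0$ denotes absolute constants.

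*Step 1: the denominator.* Put

$$f^I=\tfrac12\phi+\frac1{2(4A+1)}\sum_{|k|\le2A}\phi(\cdot-k).$$

For $x\in I$, the residual $\epsilon-u_n(x)$ is $\mathrm N(0,1)$ or $\mathrm N\{-2a(x),1\}$, with equal probabilities. Hence

$$\mathsf E[\log f^I\{\epsilon-u_n(x)\}\mid x]\ge-\tfrac12\log A-C_0.$$

Choose a finite symmetric mixture $f^\circ$, not depending on $n$, with unit precisions and positive continuous weights, such that

$$f_x^\circ\ge f^I/2\ \text{ on }I,\qquad\int_{I^c}\mathrm{KL}(f_{0,x},f_x^\circ)\,dx\le|I|.$$

To construct it, approximate $a_0$ on a fine grid of locations. Then mix in $f^I$ with a continuous weight that equals $1/2$ on $I$ and is small away from $I$.

Fix $\gamma>0$. By Lemmas 4 and 8, on a set of prior mass $e^{-o(n)}$ we have

$$\log f_x\{y-\eta(x)\}\ge\log f_x^\circ\{y-u_n(x)\}-\gamma(1+y^2)\qquad\text{for all }x,y.$$

Take $\gamma$ small and note that $f_{0,x}\le1$. By Chebyshev's inequality, with probability tending to one the total mass of $\Lambda$ is at least

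$$\exp\{-n|I|(\tfrac12\log A+C_0)\}. \tag{12}$$

*Step 2: the numerator.* Define $w_x=\frac12+Af_{0,x}$ for $x\in I$, and $w_x=1$ otherwise. These functions are bounded by $A$ and are $A$-Lipschitz in $y$. Over each period $a(x)$ is uniform on $[0,A]$, so the average of $w_x(y)$ over a period is at most one for every $y$.

The entropy of $f_{0,x}$ is bounded by an absolute constant. So with probability tending to one,

$$\sum_i\log w_{x_i}(\epsilon_i)\ge n|I|(\log A-C_0). \tag{13}$$

Let $F_n$ be the set of weights satisfying the bounds of Lemma 9 with $\gamma=1/A$ and $L=\log A$. Then $\mathsf E\Lambda(F_n^c)\le A^{-n}$.

On $F_n$, freeze the first $n$ weights at the left end of each period. This shows, uniformly on $F_n$, that

$$\iint f_x(y)w_x(y)\,dy\,dx\le1+|I|+O(n^{5/12-9/20}\sqrt{\log n})=1+|I|+o(1).$$

Let $\lambda_n=t_n^{-1/2}$. For every $\eta$, the Lipschitz bound on $w_x$ gives

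$$\iint e^{-\lambda_n\eta(x)^2}f_x\{y-\eta(x)\}w_x(y)\,dy\,dx\le1+|I|+o(1)+A\lambda_n^{-1/2}.$$

On $B_n$ we have $\lambda_n\sum_i\eta(x_i)^2\le n\sqrt{t_n}$. By Fubini's theorem,

$$\mathsf E\Big\{\Lambda(B_n\cap F_n)\prod_iw_{x_i}(\epsilon_i)\Big\}\le e^{n|I|+o(n)}.$$

Markov's inequality and (13) now give $\Lambda(B_n)\le\exp\{-n|I|(\log A-C_0)\}$ with probability tending to one. Comparing with (12), we see that the posterior probability of $B_n$ tends to zero once $A$ exceeds an absolute constant.

*Step 3: a fixed truth.* Start with the zero function and $n_0=1$. At stage $j$, choose a closed interval $I_j\subset(2^{-j},2^{1-j})$ with $0<n_{j-1}|I_j|\le2^{-j}$. Apply Steps 1 and 2 with $a_0$ equal to the function built so far. Choose $n_j>n_{j-1}$ so large that, after adding the wave $u_{n_j}$ on $I_j$, the expected posterior probability of $B_{n_j}$ is at most $2^{-j}$.

Let $a$ be the sum of all these waves. The stages after $j$ affect a sample of size $n_j$ only if some design point falls in $\bigcup_{l>j}I_l$, which has probability at most $2^{-j}$. Under $a$, the expected posterior probability of $B_{n_j}$ is therefore at most $2^{1-j}$. □

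## References

Asadi, A. R., Abbe, E., Verdú, S. (2018). Chaining mutual information and tightening generalization bounds. *Advances in Neural Information Processing Systems*, *31*.

Bakry, D., Gentil, I., Ledoux, M. (2014). *Analysis and geometry of Markov diffusion operators*. Cham: Springer.

Bickel, P. J. (1982). On adaptive estimation. *The Annals of Statistics*, *10*, 647–671.

Catoni, O. (2007). *PAC-Bayesian supervised classification*. Beachwood: Institute of Mathematical Statistics.

Chae, M., Kim, Y., Kleijn, B. J. K. (2019). The semi-parametric Bernstein–von Mises theorem for regression models with symmetric errors. *Statistica Sinica*, *29*, 1465–1487.

Chae, M., Lin, L., Dunson, D. B. (2019). Bayesian sparse linear regression with unknown symmetric error. *Information and Inference*, *8*, 621–653.

Chung, Y., Dunson, D. B. (2009). Nonparametric Bayes conditional distribution modeling with variable selection. *Journal of the American Statistical Association*, *104*, 1646–1660.

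Diaconis, P., Freedman, D. (1986). On inconsistent Bayes estimates of location. *The Annals of Statistics*, *14*, 68–87.

Fan, J., Hu, T., Wu, Q., Zhou, D.-X. (2016). Consistency analysis of an empirical minimum error entropy algorithm. *Applied and Computational Harmonic Analysis*, *41*, 164–189.

Ghosal, S., van der Vaart, A. W. (2007). Convergence rates of posterior distributions for noniid observations. *The Annals of Statistics*, *35*, 192–223.

Grama, I., Nussbaum, M. (2002). Asymptotic equivalence for nonparametric regression. *Mathematical Methods of Statistics*, *11*, 1–36.

Han, Y., Shetty, A., Shkrob, J. (2026). An empirical Bayes perspective on heteroskedastic mean estimation. arXiv:2603.13499.

Kleijn, B. J. K., van der Vaart, A. W. (2006). Misspecification in infinite-dimensional Bayesian statistics. *The Annals of Statistics*, *34*, 837–877.

Linton, O., Xiao, Z. (2007). A nonparametric regression estimator that adapts to error distribution of unknown form. *Econometric Theory*, *23*, 371–413.

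Norets, A. (2015). Bayesian regression with nonparametric heteroskedasticity. *Journal of Econometrics*, *185*, 409–419.

Pati, D., Dunson, D. B. (2014). Bayesian nonparametric regression with varying residual density. *Annals of the Institute of Statistical Mathematics*, *66*, 1–31.

Pelenis, J. (2014). Bayesian regression with heteroscedastic error density and parametric mean function. *Journal of Econometrics*, *178*, 624–638.

Robinson, P. M. (1987). Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. *Econometrica*, *55*, 875–891.

Russo, D., Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *Proceedings of Machine Learning Research*, *51*, 1232–1240.

Seizilles, F., Siebel, M. (2026). Posterior contraction under misspecification and heteroscedasticity in non-linear inverse problems. arXiv:2603.28177.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *The Annals of Statistics*, *3*, 267–284.

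Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, *6*, 587–600.

van der Vaart, A. W., van Zanten, J. H. (2009). Adaptive Bayesian estimation using a Gaussian random field with inverse gamma bandwidth. *The Annals of Statistics*, *37*, 2655–2675.

Walker, S. G. (2004). New approaches to Bayesian consistency. *The Annals of Statistics*, *32*, 2028–2043.
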